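# Collective oscillations of globally coupled excitable elements at arbitrarily weak noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a fixed population of excitable elements can oscillate collectively for every sufficiently small positive noise intensity $D$. We consider the nonlinear Fokker–Planck equation of identical active rotators with attractive sinusoidal coupling. We assume that the intrinsic speed is below one eighth of the coupling strength, and that the field of the resting population creates one extra nondegenerate potential well beyond the firing threshold. If this well lies higher than the resting well and the noise is weak, a population that starts at rest stays near rest forever. If it lies lower, the population converges to a stable limit cycle, whose frequency is asymptotic to an explicit constant times $D^{-1}e^{-\Delta/D}$, where $\Delta$ is the barrier height. This onset is neither a saddle-node nor a Hopf bifurcation. Away from the instant of firing, the collective phase sensitivity function is asymptotically a flat term plus a logarithmic term. For a uniform constant force of order $D$, the collective phase equation gives the wrong period, although the nontrivial Floquet exponents stay bounded away from zero.

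## I. Introduction

An excitable element remains at rest until it is pushed over a threshold. A large population of such elements, coupled attractively and driven by independent noise, can nevertheless fire periodically [1–3]. In the standard examples this happens in a window of noise intensities. Strong noise desynchronizes the population, and weak noise leaves it at rest.

Kawamura, Nakao, and Kuramoto [4] derived a collective phase equation for these rhythms. In their example, the sinusoidal active rotator, the edges of the window are a saddle-node and a Hopf bifurcation. They found that the collective phase sensitivity function is type-I at the first and type-II at the second, as for ordinary oscillators [5,6]. Their elements are only slightly excitable: the barrier of an isolated element is about $0.007$, while the noise intensity near the lower edge is $0.1$. It is natural to ask how far the lower edge can be pushed down, and whether the onset must resemble one of these two bifurcations.

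Here we show that, with the same coupling, the lower edge is at $D=0$ for an open set of excitable elements. Within an explicit class of elements, an equal-area rule decides whether this happens, apart from the case of equality. We prove existence and stability of the rhythm in the continuum limit. We also determine the asymptotics of its frequency and, away from the instant of firing, of its collective phase sensitivity function.

The closest earlier work is that of Touboul, Piette, Venance, and Ermentrout [7]. In simulations of FitzHugh–Nagumo networks they identified the mechanism that we use: “pioneers” cross the threshold, are held back by the coupling, and accumulate until they set off a chain reaction. They described it by a rate equation with numerically fitted rates, and found that the rhythm stops at weak noise.

Rigorous examples of noise-induced periodicity go back to the specially designed nonlinear diffusions of Scheutzow [8]. For attractively coupled excitable elements, Giacomin, Pakdaman, Pellegrin, and Poquet [9] and Luçon and Poquet [10,11] constructed rhythms by treating the intrinsic dynamics as a perturbation at fixed noise intensity. Their reduced equations retain a stable rest state at weak noise. In self-induced stochastic resonance [12], a single element fires regularly at weak noise, but a time-scale ratio must vanish together with the noise. To our knowledge, no earlier result gives a stable rhythm for all small $D$ with a fixed excitable element, a hyperbolic rest state, and fixed attractive coupling.

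Two of our tools also have precedents. Mass exchange at Kramers rates was studied for a constrained Fokker–Planck equation in Ref. [13]. Deducing orbital stability from the contraction of areas is an idea used by Muldowney [14].

Section II formulates the problem and states the results. Section III constructs the oscillating solution, and Sec. IV derives its phase sensitivity. Examples follow in Sec. V and concluding remarks in Sec. VI. The appendices treat one-dimensional diffusions (App. A), the linearized equation (App. B), and two test functions (App. C).

## II. Formulation and main results

In this section, we specify the class of elements, state the theorems, and fix the notation for the proofs.

### A. Langevin-type equations and the nonlinear Fokker–Planck equation

We take one group of the model of Ref. [4], with the coupling used in its example:

$$
\dot\phi_j=v(\phi_j)-\frac1N\sum_{k=1}^N\sin(\phi_j-\phi_k)+\sqrt D\,\xi_j(t)+\epsilon_pZ(\phi_j)p(t). \tag{1}
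$$

The Gaussian noise satisfies $\langle\xi_j(t)\xi_k(t')\rangle=2\delta_{jk}\delta(t-t')$. The functions $v$ and $Z$ are smooth and $2\pi$-periodic. For functions on the circle, write $\langle f,h\rangle=\int_0^{2\pi}fh\,d\phi$. For $N\to\infty$ and $\epsilon_p=0$, the one-body density obeys

$$
\partial_tf=-\partial_\phi\bigl[(v+G_A)f\bigr]+D\partial_\phi^2f,\qquad
G_A(\phi)=\operatorname{Im}(Ae^{-i\phi}),\qquad A=Re^{i\Phi}=\langle f,e^{i\phi}\rangle. \tag{2}
$$

We place the rest state of an isolated element at $\phi=0$. When the whole population sits there, one element feels the drift and potential

$$
b(\phi)=v(\phi)-\sin\phi,\qquad U(\phi)=-\int_0^\phi b. \tag{3}
$$

Our assumptions are the following.

**(H1)** We have $|v|<1/8$. The function $v$ has exactly two zeros in $[0,2\pi)$, namely $0$ and $\phi_{\rm th}$. Both are simple, and $\nu=-v'(0)>0$.

**(H2)** The function $b$ has exactly four zeros in $[0,2\pi)$. They are simple and satisfy $0=\phi_0<\phi_1<\phi_2<\pi/2<\phi_3$.

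Thus $U$ has a resting well at $0$, a barrier at $\phi_1$, and a second well at $\phi_2$, which we call the *trap*. An element in the trap has crossed its threshold but is held back by the others. Since $v=\sin$ at the zeros of $b$,

$$
0<\phi_{\rm th}<\phi_1<\phi_2<0.126,\qquad \pi-0.126<\phi_3<\pi,\qquad \Delta:=U(\phi_1)<1/30. \tag{4}
$$

### B. Equal-area rule and collective frequency

Define the positive constants

$$
\begin{aligned}
\kappa&=(1+1/\nu)\sin\phi_1\sin\phi_2+(1-\cos\phi_1)(1-\cos\phi_2),\\
\Lambda&=\sqrt{(1+\nu)\,b'(\phi_1)}\;\exp\left[\frac{\nu^{-1}v''(0)\sin\phi_1+1-\cos\phi_1}{2(1+\nu)}\right].
\end{aligned} \tag{5}
$$

Fix a closed arc $\mathcal A$ of length at most $5/2$ that does not contain $\phi_{\rm th}$. We call a solution of Eq. (2) *admissible* if its initial distribution is supported in $\mathcal A$. For $D=0$, every admissible solution converges to the rest state (see the proof of Lemma 2).

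**Theorem 1.** *Assume (H1) and (H2).*

*(a) Suppose $U(\phi_2)<0$. There are $D_0,\lambda_*>0$ such that, for every $0<D<D_0$, Eq. (2) has a periodic solution $f_0$ along which $A$ winds once around the origin per period. Every admissible solution converges in $L^2$ to a time translate of $f_0$. The period is $T=2\pi/\Omega$, where*

$$
\Omega=\frac{\kappa\Lambda}{D}\,e^{-\Delta/D}\,[1+o(1)]\qquad(D\to0). \tag{6}
$$

*On perturbations of zero total mass, the Floquet multiplier $1$ is simple and all others have modulus at most $e^{-\lambda_*T}$.*

*(b) Suppose $U(\phi_2)>0$. For every $r_0>0$ there are $t_0,D_0>0$ such that every admissible solution with $0<D<D_0$ satisfies $|A(t)-1|\le r_0$ for all $t\ge t_0$.*

The condition $U(\phi_2)<0$ says that the area under $b$ on $[\phi_1,\phi_2]$ exceeds the area under $-b$ on $[0,\phi_1]$. Both signs occur (Sec. V).

### C. Collective phase sensitivity function

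The collective phase equation of Ref. [4] is

$$
\dot\Theta=\Omega+\epsilon_p\zeta(\Theta)p(t),\qquad \zeta(\Theta)=\bigl\langle u_0^*,-\partial_\phi(Zf_0)\bigr\rangle. \tag{7}
$$

Here $u_0^*$ is a periodic solution of the adjoint linearized equation, normalized by $\langle u_0^*,\partial_tf_0\rangle=\Omega$. We put $\Theta=0$ at the instant of firing, when the mean position of the population passes $\pi$. Section III E makes this precise.

For small $\epsilon$, the element $v+\epsilon Z$ again satisfies (H1) and (H2) once the origin is moved to its rest state. Let $\Delta_\epsilon,\kappa_\epsilon,\Lambda_\epsilon$ be its constants. With derivatives taken at $\epsilon=0$, set

$$
\ell=-\partial_\epsilon\Delta_\epsilon=\int_0^{\phi_1}Z\,d\phi+\frac{\sin\phi_1}{\nu}Z(0),\qquad c_0=\partial_\epsilon\log\Lambda_\epsilon,\qquad c_1=\partial_\epsilon\log\kappa_\epsilon. \tag{8}
$$

The formula for $\ell$ holds because the rest state moves by $\epsilon Z(0)/\nu$ to first order.

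**Theorem 2.** *Assume (H1), (H2), and $U(\phi_2)<0$. As $D\to0$, uniformly for $\Theta$ in compact subsets of $(0,2\pi)$,*

$$
\zeta(\Theta)=\Omega\left[\frac{\ell}{D}+c_0-c_1\log\Bigl(1-\frac{\Theta}{2\pi}\Bigr)+o(1)\right]. \tag{9}
$$

**Corollary 3.** *Assume in addition that $\ell\neq0$, as holds for $Z=1$. Apply the constant forcing $p=1$, $\epsilon_p=\alpha D$, with $\alpha>0$ fixed. The forced population has a stable rhythm of period $Te^{-\alpha\ell}[1+o(1)]$.*

*By contrast, if $1+\alpha\ell>0$, a solution of Eq. (7) needs a time at least $T[1-o(1)]/(1+\alpha\ell)$ to advance by $2\pi$. If $1+\alpha\ell<0$ and $D$ is small, it never does so.*

Since $e^x>1+x$ for $x\ne0$, the relative error of Eq. (7) does not vanish, even though $\epsilon_p\to0$ and the Floquet gap is at least $\lambda_*$.

### D. Notation and elementary estimates

Throughout, $D$ is small. The symbol $\mathcal E$ denotes any quantity bounded in absolute value by $e^{-c/D}$, and $\mathcal P$ any quantity bounded by $D^{-C}$. The constants $c,C>0$ may change from line to line, but do not depend on $D$, on time, or on the solution. In particular, $\mathcal P\mathcal E=\mathcal E$.

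Along a solution put $V(\phi,t)=v+G_{A(t)}$. Then $f(t)$ is the law, modulo $2\pi$, of an *element*

$$
dx_t=V(x_t,t)\,dt+\sqrt{2D}\,dW_t.
$$

We write $L_t=V\partial_\phi+D\partial_\phi^2$ for its generator and $P_{\tau,t}h(\phi)=\mathbb E[h(x_t)\mid x_\tau=\phi]$. The linearized equation is

$$
\partial_tu=L_t^*u-\partial_\phi(fG_w),\qquad w=\langle u,e^{i\phi}\rangle,\qquad\langle u,1\rangle=0. \tag{10}
$$

One solution is $\dot f=\partial_tf$. Duhamel's formula gives

$$
\langle u(t),h\rangle=\langle u(0),P_{0,t}h\rangle+\int_0^t\bigl\langle f(\tau),G_{w(\tau)}\,\partial_\phi P_{\tau,t}h\bigr\rangle\,d\tau. \tag{11}
$$

The transition density over one unit of time is $\mathcal P$. Moreover, for $t,\tau\ge0$,

$$
\|f(t+1)\|_{H^2}\le\mathcal P,\qquad\|u(t+1)\|_2\le\mathcal P\|u(t)\|_1,\qquad\|u(t+\tau)\|_2\le\mathcal P^{1+\tau}\|u(t)\|_2. \tag{12}
$$

These bounds are derived in App. B. The next lemma is proved in App. A, and we also use its mirror image under $y\mapsto-y$.

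**Lemma 1.** *Let $dy_t=\beta_t\,dt+\sqrt{2D}\,dW_t$ with bounded adapted drift. Fix a smooth function $g$, an interval $[y_-,y_+]$, and $\delta>0$. Suppose that $\beta_t\le g(y_t)$ whenever $t\le S$ and $y_t\in[y_-,y_+]$.*

*(a) Suppose $g\le-\gamma<0$ on the interval and $\max(y_0,y_-)\le y_+-\delta$. Outside an event of probability $(1+S)\mathcal E$, we have $y_t<\max(y_0-\gamma t/2,\,y_-)+\delta$ for all $t\le S$.*

*(b) If $y_0\le y_-$, the probability of reaching $y_+$ by time $S$ is at most $(1+S)\exp[(\delta+\int_{y_-}^{y_+}g)/D]$.*

*(c) The exit time $\tau$ from the interval satisfies $\mathbb E\min(\tau,S)\le\mathcal P\exp[D^{-1}\int_{y_-}^{y_+}\max(g,0)]$.*

## III. Construction of the collectively oscillating solution

In this section, we follow the population through one cycle. It returns to rest, slowly fills the trap, and fires. We then show that the resulting return map is a contraction.

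### A. Return to the rest state

**Lemma 2.** *Let $\eta_0>0$. For every sufficiently large fixed $t_0$ and small $D$, the following holds. If $f(0)$ has mass at least $1-D^2$ in $\mathcal A$, then $f(t_0)$ has mass at least $1-2D^2$ in $[-\eta_0,\eta_0]$.*

*Proof.* Lift $\mathcal A$ into $(\phi_{\rm th}-2\pi,\phi_{\rm th})$. First let $D=0$, with all the mass in $\mathcal A$. The support stays between the characteristics $y_-\le y_+$ that start at the endpoints. While $y_+-y_-\le\pi$,

$$
\dot y_-\ge v(y_-),\qquad\dot y_+\le v(y_+),\qquad\dot y_+-\dot y_-\le\tfrac14-\sin(y_+-y_-).
$$

The last inequality uses $\sin(y_+-\phi)+\sin(\phi-y_-)\ge\sin(y_+-y_-)$. Since $\sin(5/2)>1/4$, the length never exceeds $5/2$. By comparison with an isolated element, both endpoints tend to $0$, uniformly in the initial distribution.

For $D>0$, compare with the noiseless solution started from the normalized restriction of $f(0)$ to $\mathcal A$. Couple elements that have the same starting point. Gronwall's inequality shows that the order parameters differ by $O(\sqrt D)$ on $[0,t_0]$. A second application shows that an element started in $\mathcal A$ stays within $\eta_0/2$ of its noiseless copy with probability $1-\mathcal E$. ∎

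### B. The quiet stage

Let $I_j^k=[\phi_j-k\eta,\phi_j+k\eta]$. Fix $0<\lambda\le\min(1,\nu)$ smaller than every $|b'(\phi_j)|$. Choose $\eta\le1/200$ so that the intervals $I_j^4$ are disjoint. We may take $\eta$ and then $r_0\le\eta$ so small that, whenever $|A-1|\le r_0$,

$$
V'\le-(1+\nu/2)\ \text{on }I_0^4,\qquad V'\le-\lambda\ \text{on }I_2^4,\qquad V'\ge\lambda\ \text{on }I_1^4\cup I_3^4, \tag{13}
$$

and $V$ has the sign of $b$ and is bounded away from zero outside the $I_j^1$. Further smallness conditions are imposed below, always in the order $\eta,r_0,m_0$, and finally $D$.

We call a time interval *quiet* if $|A-1|\le r_0$ on it. For $j=0,2$, let $0\le\vartheta_j\le1$ be a smooth cutoff that equals $1$ on $I_j^3$ and is supported in $I_j^4$. Put

$$
I=I_0^2\cup I_2^2,\qquad m(t)=\langle f(t),\vartheta_2\rangle,\qquad\|u\|_{\rm out}=\int_{\phi\notin I}|u|\,d\phi.
$$

Thus $m$ is the trapped fraction of the population.

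**Lemma 3.** *Let $[0,t]$ be quiet. If $t\le D^{-3}$, an element started in $I_j^2$, $j=0,2$, stays in $I_j^3$ up to time $t$ with probability $1-\mathcal E$. For every $t$ and every starting point,*

$$
\mathbb P(x_t\notin I\bmod 2\pi)\le\mathcal Pe^{-\lambda t}+\mathcal E.
$$

*Proof.* The first claim is Lemma 1(a). For the second, the Markov property lets us assume $t\le D^{-3}$. By Lemma 1(a), an element that is not in the interior of $I_1^2\cup I_3^2$ enters $I$ in bounded time and stays there, with probability $1-\mathcal E$.

It remains to bound the probability of staying in $I_1^2$ or $I_3^2$ up to time $t$. By Eq. (13), two such paths with the same noise separate at rate at least $\lambda$. Given the noise after time $1$, their possible positions at time $1$ therefore form a set of diameter at most $Ce^{-\lambda t}$. The density at time $1$ is $\mathcal P$. ∎

In particular, $\|f\|_{\rm out}=\mathcal E$ after a quiet time $1/D$.

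**Lemma 4.** *There is $\eta_0>0$ with the following property for all small $m_0>0$. If $f(t_0)$ has mass at least $1-2D^2$ in $[-\eta_0,\eta_0]$, the solution is quiet from $t_0$ until the first later time $t_2\le\infty$ at which $m=m_0$. Moreover, $m\le3D^2$ on $[t_0,t_1]$, where $t_1=t_0+D^{-3}$.*

*Proof.* Take $(1+\nu/2)^{-1}<q'<q<1$ and $\eta_0=q'r_0$. While the solution is quiet, $|V(0,t)|\le r_0$. By Eq. (13), the drift then points strictly towards $0$ for $q'r_0\le|\phi|\le4\eta$.

If $t\le t_1$, apply Lemma 1(a) from time $t_0$. All but $3D^2$ of the mass lies in $[-qr_0,qr_0]$. If $t>t_1$, apply Lemmas 1(a) and 3 from time $t-1/D$. All but $m(t)+\mathcal E$ of the mass lies in that interval.

In both cases $|A-1|\le qr_0+2m+o(1)$. This is less than $r_0$ when $m\le m_0\le(1-q)r_0/4$, so quietness cannot end before $t_2$. ∎

We call $[t_0,t_2]$ the *quiet stage*.

**Proof of Theorem 1(b).** It suffices to consider small $r_0$ and to show that $t_2=\infty$. Choose $Q$ with $\Delta-U(\phi_2)<Q<\Delta$, and let $S=e^{Q/D}$. In the quiet stage $|V-b|\le r_0$. For small $\eta$ and $r_0$, each of the following holds with probability $1-\mathcal E$.

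- An element in $I_0^2$ stays in $(-0.3,\phi_1)$ for a time $2S$. This follows from Lemma 1(b), because $U(-0.3)\ge1-\cos0.3>\Delta>Q$.
- An element in $I_2^2$ reaches $0$ within a time $S$. By Lemma 1(c) it leaves $[0,1]$, since $\int_0^1\max(b,0)=\Delta-U(\phi_2)<Q$. By Lemma 1(b) it does not leave through $1$, since $U(1)-U(\phi_2)>0.3$.

The first statement gives $m\le3D^2$ up to time $t_0+2S$. At a later time $t$, Lemma 3 at time $t-S$ and both statements give $m(t)=\mathcal E$. Hence $m$ never reaches $m_0$. ∎

From now on, $U(\phi_2)<0$.

### C. Filling of the trap

The next lemma, proved in App. B, says that the trapped mass is the only slow variable.

**Lemma 5.** *If $m_0$ is small, there is a constant $\sigma\in(0,1]$ such that, with $s=\sigma/D$, every solution of Eq. (10) satisfies*

$$
\begin{aligned}
\|u(t+\tau)\|_1&\le\mathcal P\|u(t)\|_1\qquad(0\le\tau\le s),\\
\|u(t+s)\|_1&\le\mathcal P\,|\langle u(t+s),\vartheta_2\rangle|+\mathcal E\|u(t)\|_1,\\
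\|u(t+s)\|_{\rm out}&\le\mathcal E\|u(t)\|_1,
\end{aligned} \tag{14}
$$

*whenever $[t-1/D,\,t+s]$ lies in the quiet stage.*

Now consider a frozen drift $B=v+G_A+\epsilon Z$, with $|A-1|\le r_0$ and $\epsilon$ small. Let $a_j$ be its zero near $\phi_j$, and let $L_B=B\partial_\phi+D\partial_\phi^2$. We write $\partial_g$ for the derivative with respect to $B$ in a smooth direction $g$. Bounds involving $\partial_g$ carry a factor $\|g\|_\infty$. Appendix C constructs the following objects.

**Lemma 6.** *There are a rate $\rho>0$, numbers $z_0,z_2\in\mathbb C$, and smooth periodic functions $\chi,\psi$, depending smoothly on $B$, with these properties.*

*(a) The functions $\chi-\vartheta_2$, $\chi'$, $\partial_g\chi$, and $\partial_g\chi'$ are $\mathcal P$ everywhere and $\mathcal E$ on $I$. Moreover,*

$$
L_B\chi=\rho\,\vartheta_0+\rho\,\mathcal E,\qquad g\chi'+L_B\partial_g\chi=(\partial_g\rho)\,\vartheta_0+\rho\,\mathcal E. \tag{15}
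$$

*(b) The functions $\psi$ and $\partial_g\psi$ are $\mathcal P$ in $C^2$, and $L_B\psi=e^{i\phi}-z_j$ on $I_j^2$ for $j=0,2$.*

*(c) The quantities $-D\log\rho$ and $z_j$ are smooth functions of $(A,\epsilon,D)$ up to $D=0$, and*

$$
\begin{aligned}
-D\log\rho&=-\int_{a_0}^{a_1}B-D\log\frac{\sqrt{|B'(a_0)|B'(a_1)}}{2\pi}+O(D^2),\\
z_j&=e^{ia_j}\left[1-\frac{D}{2|B'(a_j)|}+\frac{iDB''(a_j)}{2B'(a_j)^2}\right]+O(D^2).
\end{aligned} \tag{16}
$$

*In particular, $e^{-1/(20D)}\le\rho=\mathcal E$. Also, $\partial_g\log\rho=\mathcal P$.*

Let $t_0+2/D\le t\le t_2$, and take $\rho(t)$ and $\chi$ for the drift $B=V(\cdot,t)$. Equation (15) gives

$$
\langle\dot f,\chi\rangle=\langle f,L_t\chi\rangle=\rho\,(1-m+\mathcal E).
$$

We replace $\chi$ by $\vartheta_2$ and use Lemma 5 with $u=\dot f$. This yields

$$
\dot m=\rho\,(1-m+\mathcal E)+\mathcal E\|\dot f(t-s)\|_1,\qquad\|\dot f(t)\|_1\le\mathcal P\rho(t)+\mathcal E\|\dot f(t-s)\|_1. \tag{17}
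$$

By Eq. (12), it follows first that $|\dot A|\le\|\dot f\|_1=\mathcal E$. Hence $\rho$ changes only by a factor $1+\mathcal E$ over times of order $D^{-3}$. For $t\in[t_1,t_2]$, we may iterate the inequality in Eq. (17) $\lceil1/D\rceil$ times. The remainder is at most $e^{-c/D^2}\ll\rho$. Therefore

$$
\|\dot f\|_1\le\mathcal P\rho,\qquad\|\dot f\|_{\rm out}\le\mathcal E\rho,\qquad\dot m=\rho\,(1-m)(1+\mathcal E)\qquad\text{on }[t_1,t_2]. \tag{18}
$$

We next express $A$ through $m$. Since $\langle f,L_t\psi\rangle=\langle\dot f,\psi\rangle=\mathcal E$, Lemma 6(b) gives

$$
A=F(A,m,0,D)+\mathcal E,\qquad F(A,m,\epsilon,D):=(1-m)z_0+mz_2. \tag{19}
$$

At $(1,0,0,0)$ we have $F=1$. The derivative in $A$ there is $\delta A\mapsto i\operatorname{Im}\delta A/(1+\nu)$, which has norm less than one. For small $r_0$, and then small $m_0,\epsilon,D$, the map $F$ is thus a contraction of the disk $|A-1|\le r_0$ into itself. Its fixed point $A_*(m,\epsilon,D)$ is smooth, and $A(t)=A_*(m(t),0,D)+\mathcal E$. From Eq. (16), at $\epsilon=0$ and up to $O(m^2+D^2)$,

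$$
\operatorname{Re}A_*=1-m(1-\cos\phi_2)-\frac{D}{2(1+\nu)},\qquad
\operatorname{Im}A_*=m\,\frac{1+\nu}{\nu}\sin\phi_2+\frac{Dv''(0)}{2\nu(1+\nu)}. \tag{20}
$$

Let $H(m,\epsilon,D)$ be the value of $-D\log\rho$ at $A=A_*$. To first order, a change $\delta A$ lowers the barrier by

$$
\int_0^{\phi_1}G_{\delta A}=\sin\phi_1\operatorname{Im}\delta A-(1-\cos\phi_1)\operatorname{Re}\delta A.
$$

We insert Eq. (20). The same calculation applies to $v+\epsilon Z$ after a shift of origin, and gives

$$
H=\Delta_\epsilon-\kappa_\epsilon m-D\log(\Lambda_\epsilon/2\pi)+O(m^2+D^2). \tag{21}
$$

Because $H$ is smooth, this Taylor expansion may be differentiated in $\epsilon$.

We have obtained the closed equation

$$
\dot m=(1-m)\,e^{-H(m,0,D)/D}\,(1+\mathcal E),\qquad m(t_1)\le3D^2. \tag{22}
$$

Take $m_0$ so small that $\partial_mH\le-\kappa/2$. Integrating $dt/dm$ with $m=Dy$ and using dominated convergence, we find that $t_2$ is finite and

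$$
t\big|_{m=Dy}=T_0\,[1-e^{-\kappa y}+o(1)],\qquad t_2=T_0\,[1+o(1)],\qquad T_0:=\frac{2\pi D}{\kappa\Lambda}e^{\Delta/D}, \tag{23}
$$

for each fixed $y>0$.

### D. Collective firing

By Eq. (20), for small $m_0$ the drift at $A=A_*(m_0,0,0)$ is strictly positive at both $0$ and $\phi_2$. Apply Eq. (13) and Lemma 1(a) during the last $1/D$ units of time before $t_2$. At time $t_2$, all but $\mathcal E$ of the mass then lies in $[0,0.14]$, and a mass $m_0+\mathcal E$ lies in $[\phi_2,0.14]$.

In this subsection we measure time from $t_2$. We lift $x_0$ to $[-\pi,\pi)$ and follow the continuous branch of $\Phi$ that starts near $0$.

**Lemma 7.** *For each $t\le e^{1/(10D)}$,*

$$
R(t)\ge7/8,\qquad\mathbb P\bigl(|x_t-\Phi(t)|>1/2\bigr)=\mathcal E. \tag{24}
$$

*Proof.* Put $\theta_t=x_t-\Phi(t)$, and work up to the first time at which $\mathbb P(|\theta_t|>1/2)=10^{-3}$. Until then, $R=\mathbb E\cos\theta\ge\cos\frac12-0.002>7/8$. Equation (2) and $\mathbb E\sin\theta=0$ give

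$$
\dot\Phi=R^{-1}\,\mathbb E[v(x_t)\cos\theta]+\mathbb E[\sin\theta\,(1-\cos\theta)].
$$

Hence $|\dot\Phi|\le1/7+0.059+0.002$. For $0\le\theta\le\pi$, the drift of $\theta$ is therefore at most $g(\theta)=\frac13-\frac78\sin\theta$. The mirror bound holds for negative $\theta$.

We have $\int_{1/2}^{\pi/2}g<-0.4$. By Lemma 1(b), $|\theta|$ stays below $\pi/2$ throughout, with probability $1-\mathcal E$. Also, $g\le-0.007$ on $[0.4,2]$. Apply Lemma 1(a) with $\delta=0.1$ over a sufficiently long fixed time before $t$, or from time $0$ if $t$ is smaller. It gives $\mathbb P(|\theta_t|>1/2)=\mathcal E$, so the level $10^{-3}$ is not reached. ∎

Let $h_0$ be a smooth periodic function equal to $\phi-\pi$ on $[\phi_1,2\pi-\phi_1]$, and put $\mu(f)=\langle f,h_0\rangle$. On this arc $v$ is positive. Also, $\langle f,G_A\rangle=0$. Hence, whenever all but $\mathcal E$ of the mass lies in the arc,

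$$
\dot\mu=\langle f,v\rangle+\mathcal E\ge c>0. \tag{25}
$$

**Lemma 8.** *Within a time $\mathcal ET_0$, the solution reaches a state with $\mu=0$ and $|\Phi-\pi|\le1$. At the first such time, $|\Phi-\pi|<1/40$ and $\dot\mu\ge c$.*

*Proof.* Let $t_3$ be the first time at which $\Phi=3/4$. Fix a small $\delta>0$. Consider the times $t\le\min(t_3,e^{\Delta/D})$ before the first failure of

$$
\mathbb P(x_t<-\delta)<\delta,\qquad\mathbb P(x_t\ge\phi_2-\delta)>m_0-\delta. \tag{26}
$$

By Lemma 7, $x_t\le5/4$ with probability $1-\mathcal E$. For $\phi\in[-0.3,\phi_2]$, the function $\sin(x-\phi)$ is increasing in $x\in[-\delta,5/4]$. Therefore

$$
V(\phi,t)\ge b(\phi)+m_0\,[\sin(\phi_2-\phi)+\sin\phi]-C\delta\ge b(\phi)+\gamma\qquad\text{on }[-0.3,\phi_2], \tag{27}
$$

where $\gamma=\frac12m_0\sin(\phi_2/2)$, provided $\delta$ is small.

We have $U(-0.29)>1/30>\Delta$. Since $U(\phi_2)<0$, we also have $U(\phi_1+\delta)-U(\phi_2)>\Delta$ for small $\delta$. Lemma 1(b) shows that, with probability $1-\mathcal E$, an element neither reaches $-0.29$ nor returns to $\phi_1+\delta$ after visiting $[\phi_2,\infty)$.

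On $[-0.3,0]$ and $[\phi_1,\phi_2]$ the drift is at least $\gamma$. Apply Lemma 1(a) over a fixed time before $t$, starting later if necessary at time $0$ or at the first visit to $[\phi_2,\infty)$. For each $t$, with probability $1-\mathcal E$:

- $x_t\ge-\delta$;
- $x_t\ge\phi_2-\delta$ if the element has already visited $[\phi_2,\infty)$.

Thus Eq. (26) does not fail.

Define $\gamma'>0$ by $\int_0^{\phi_1}\max(-b-\gamma,0)=\Delta-2\gamma'$, and set $T_1=e^{(\Delta-\gamma')/D}$. Suppose $t_3>T_1$. By Eq. (27), Lemma 1(c), and Markov's inequality, an element has visited $[\phi_2,\infty)$ by time $T_1/2$ with probability $1-\mathcal E$. Equation (25) then holds throughout $[T_1/2,T_1]$. This is impossible because $\mu$ is bounded. Hence $t_3\le T_1=\mathcal ET_0$.

While $0.7\le\Phi\le\pi+1$, Lemma 7 implies Eq. (25). It also implies $|\mu+\pi-\Phi|<1/40$, because $|\theta-\sin\theta|\le1/48$ for $|\theta|\le1/2$. Starting from $\Phi=3/4$, the phase thus stays in this range until $\mu$ reaches $0$, which takes a bounded time. ∎

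### E. The return map

Consider the nonempty closed convex set

$$
\mathcal K=\Bigl\{f\in L^2:\ f\ge0,\ \ \langle f,1\rangle=1,\ \ \mu(f)=0,\ \ \int_{\pi-1}^{\pi+1}f\,d\phi\ge1-D^2\Bigr\}.
$$

Choose $t_0$ in Lemma 2 to serve both $\mathcal A$ and the arc $[\pi-1,\pi+1]$. By the preceding subsections, every solution that is admissible or starts in $\mathcal K$ lies in $\mathcal K$ at the time given by Lemma 8. That time is $T_0[1+o(1)]$, and the quiet stage occupies a fraction $1-\mathcal E$ of it.

This defines a return map $\mathcal R:\mathcal K\to\mathcal K$. The nonlinearity in Eq. (2) is smooth from $L^2$ to $H^{-1}$, so the flow is $C^1$ for positive times [16]. The first arrival is transversal, and hence $\mathcal R$ is $C^1$.

For two solutions of Eq. (10), let $|u\wedge\tilde u|$ be the area of the parallelogram they span in $L^2$. By Eqs. (12) and (14), the propagator over a time $s+1$ within $[t_1,t_2]$ has norm $\mathcal P$. On a subspace of codimension at most one, it has norm $\mathcal E$. Every plane has an orthonormal basis with one vector in that subspace. Consequently,

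$$
|u\wedge\tilde u|(t+s+1)\le\mathcal E\,|u\wedge\tilde u|(t)\le e^{-2\lambda_*(s+1)}\,|u\wedge\tilde u|(t), \tag{28}
$$

with $\lambda_*>0$ independent of $D$. At all other times, Eq. (12) bounds the growth of areas by a factor $\mathcal P$ per unit time.

Let $\hat T$ be the return time of a point of $\mathcal K$. The derivative of $\mathcal R$ sends $u(0)$ to $u-\mu(u)\dot f/\mu(\dot f)$, evaluated at $\hat T$. Since $\mu(\dot f)\ge c$ there, the norm of this vector is at most $C|u\wedge\dot f|(\hat T)$. At time $1$ the area is at most $\mathcal P\|u(0)\|_2$. It follows that

$$
\|\mathcal R'\|\le\mathcal P^{1+\mathcal E\hat T}\,e^{-2\lambda_*(1-\mathcal E)\hat T}\le e^{-\lambda_*\hat T}. \tag{29}
$$

**Proof of Theorem 1(a).** By Eq. (29) and convexity, $\mathcal R$ is a contraction of $\mathcal K$. Its fixed point gives a periodic solution $f_0$, and we assign $\Theta=0$ to this point. The return time is the minimal period, because a single quiet stage occupies more than half of it. Equation (23) then gives Eq. (6).

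The phase $\Phi$ moves from near $-\pi$ to near $0$ during the return to rest, when the population occupies an arc shorter than $\pi$. It moves from near $0$ to near $\pi$ during firing. Thus $A$ winds once.

The estimate (29) holds for all perturbations of zero mass. The derivative $\mathcal R'$ represents the monodromy operator modulo $\dot f_0$, which proves the claim on the multipliers.

Finally, every admissible solution enters $\mathcal K$. Its successive return points and return times converge geometrically, so it converges to a time translate of $f_0$. ∎

## IV. Derivation of the collective phase sensitivity function

In this section, we compute the extra mass that a weak impulse sends into the trap and convert it into a phase shift. We write $f=f_0$ and fix $\Theta$ in a compact subset of $(0,2\pi)$. Time is measured from the moment at which the phase is $\Theta$. This moment lies in the quiet stage, at a distance at least $cT$ from both of its ends.

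### A. Reduction to a short time window

Let $u$ solve Eq. (10) with $u(0)=-\partial_\phi(Zf(0))$. The pairing $\langle u_0^*,u\rangle=\zeta$ is conserved. By Theorem 1(a), $u-(\zeta/\Omega)\dot f\to0$ as $t\to\infty$. We claim that already at time $S=D^{-3}$,

$$
\|u(S)-(\zeta/\Omega)\dot f(S)\|_2\le e^{-cD^{-3}}. \tag{30}
$$

For every $t>0$, the times outside the periodic copies of $[t_1,t_2]$ form a fraction $\mathcal E$ of $[0,t]$. Equations (12) and (28) therefore give

$$
|u\wedge\dot f|(t)\le\exp(D^{-2}-\lambda_*t).
$$

Within those copies, $\|\dot f\|_2\ge c\,\dot m\ge e^{-1/D}$. Any other time $t>0$ satisfies $t\ge cT$ and precedes the next copy by at most $\mathcal ET$. The growth bound in Eq. (12) thus yields

$$
\|\dot f(t)\|_2\ge\exp(-1/D-\lambda_*t/4)\qquad(t\ge0).
$$

Let $\tau(t)\dot f(t)$ be the orthogonal projection of $u(t)$ onto $\dot f(t)$. The remainder has norm $|u\wedge\dot f|/\|\dot f\|_2$. Propagating it for one unit of time gives

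$$
|\tau(t+1)-\tau(t)|\le\frac{\mathcal P\,|u\wedge\dot f|(t)}{\|\dot f(t)\|_2\,\|\dot f(t+1)\|_2}\le\exp(2D^{-2}-\lambda_*t/2).
$$

Since $\tau(t)\to\zeta/\Omega$, summing from $S$ onward proves Eq. (30).

Next we bound $u$ on $[0,S]$. Let $M=\sup_{[0,S]}\|u\|_1$, so that $|w|\le M$. The first term of Eq. (11) equals $\langle f(0),Z\,\partial_\phi P_{0,t}h\rangle$. Apply the gradient bound (B2) to both terms, for $|h|\le1$ vanishing on $I$. Since $\|f\|_{\rm out}=\mathcal E$, we get

$$
\int_0^S\|u\|_{\rm out}\,dt\le\mathcal E\,(1+M).
$$

We also have the weak form of Eq. (10),

$$
\langle u(t),h\rangle=\langle f(0),Zh'\rangle+\int_0^t\bigl[\langle u,L_{t'}h\rangle+\langle f,G_wh'\rangle\bigr]\,dt'. \tag{31}
$$

Because $\vartheta_2$ is constant on each component of $I$, this gives $|\langle u(t),\vartheta_2\rangle|\le\mathcal E(1+M)$. Lemma 5 and $\|u(0)\|_1\le\mathcal P$ now imply $M\le\mathcal P+\mathcal EM$. Hence, on $[0,S]$,

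$$
\|u\|_1\le\mathcal P,\qquad\langle u,\vartheta_2\rangle=\mathcal E,\qquad\int_0^S\|u\|_{\rm out}\,dt=\mathcal E,\qquad\|u(S)\|_1=\mathcal E. \tag{32}
$$

Since $u$ has total mass zero, $\int_0^Su\,dt$ has mass $\mathcal E$ in each of $I_0^2$ and $I_2^2$.

### B. Mass transferred by an impulse

Take $\rho,\chi,\psi$ for the drift $B=V(\cdot,0)$, and write $m=m(0)$. By Eq. (18), both $\|f(t)-f(0)\|_1$ and $\|V(\cdot,t)-B\|_\infty$ are at most $\mathcal P\rho$ on $[0,S]$.

Together with Lemma 6(a) and Eq. (32), this gives

$$
\int_0^S\langle u,L_t\chi\rangle\,dt=\mathcal E\rho.
$$

Together with Lemma 6(a) and Eq. (18), it also gives

$$
\langle f,L_B\partial_g\chi\rangle=\langle\dot f,\partial_g\chi\rangle-\langle f,(V-B)\,\partial_g\chi'\rangle=\mathcal E\rho.
$$

Pairing the second identity of Eq. (15) with $f(t)$, we obtain

$$
\langle f(t),g\chi'\rangle=(1-m)\,\partial_g\rho+\mathcal E\rho\qquad(0\le t\le S).
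$$

We use this with $g=Z$ and $g=G_{w(t)}$ in Eq. (31), taking $h=\chi$. By linearity,

$$
\langle u(S),\chi\rangle=(1-m)\,\partial_{\bar g}\rho+\mathcal E\rho,\qquad\bar g:=Z+G_{\bar w},\qquad\bar w:=\int_0^Sw\,dt.
$$

On the other hand, $\langle\dot f(S),\chi\rangle=(1-m)\rho+\mathcal E\rho$. Equation (30) therefore yields

$$
\zeta/\Omega=\partial_{\bar g}\log\rho+\mathcal E. \tag{33}
$$

### C. Response of the order parameter

It remains to find $\bar w$. Take $h=\psi$ and $t=S$ in Eq. (31). By Eq. (32) and Lemma 6(b),

$$
\bar w+\langle f(0),\bar g\,\psi'\rangle=\mathcal E.
$$

Differentiating Lemma 6(b) gives $\bar g\psi'+L_B\partial_{\bar g}\psi=-\partial_{\bar g}z_j$ on $I_j^2$. Also, $\langle f(0),L_B\partial_{\bar g}\psi\rangle=\langle\dot f(0),\partial_{\bar g}\psi\rangle=\mathcal E$. Hence

$$
\bar w=(1-m)\,\partial_{\bar g}z_0+m\,\partial_{\bar g}z_2+\mathcal E=\partial_\epsilon F+(\partial_AF)\,\bar w+\mathcal E.
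$$

Up to $\mathcal E$, this is the equation for $\partial_\epsilon A_*$. Since $F$ is a contraction in $A$, we conclude that $\bar w=\partial_\epsilon A_*+\mathcal E$.

**Proof of Theorem 2.** By the chain rule, Eq. (33) becomes

$$
\zeta/\Omega=-D^{-1}\,\partial_\epsilon H(m,0,D)+\mathcal E. \tag{34}
$$

Equation (23) and the monotonicity of $m$ give $m/D\to-\kappa^{-1}\log(1-\Theta/2\pi)$, locally uniformly in $\Theta$. Inserting Eq. (21) into Eq. (34) proves Eq. (9). ∎

**Proof of Corollary 3.** The proof of Theorem 1(a) uses only bounds on derivatives and strict inequalities on compact sets. It is therefore uniform for the elements $v+\epsilon Z$ with $|\epsilon|$ small, after shifting the origin. Apply Eq. (6) with $\epsilon=\alpha D$. Since $\Delta_\epsilon=\Delta-\alpha\ell D+O(D^2)$, this gives the stated period.

By Theorem 2, the right-hand side of Eq. (7) equals $\Omega[1+\alpha\ell+o(1)]$ on each interval $[\delta,2\pi-\delta]$. Letting $\delta\to0$ after $D\to0$ proves the remaining claims. ∎

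## V. Examples

In this section, we exhibit elements on both sides of the equal-area rule and describe the shapes allowed by Eq. (9).

### A. Active rotators with a narrow pinning region

Let $0<\omega<r<1/8$ and

$$
v(\phi)=\omega-r\left(\frac{1+\sin\phi}{2}\right)^{n}. \tag{35}
$$

After a shift of origin, (H1) holds for every $n\ge1$. For $n=1$ this is a sinusoidal active rotator. Then $b$ has only two zeros, so there is no trap. We show that Theorem 1(a) applies for every sufficiently large $n$.

Put $x=\phi-\pi/2\in[-\pi,\pi]$, so that $v=\omega-r\cos^{2n}(x/2)$. The rest state is at $x_0=O(n^{-1/2})$, and $b=v-\sin(x-x_0)$. Choose $Y$ with $re^{-Y^2/4}<\omega/4$. For large $n$ there are three regions.

1. On $|x|\le Y/\sqrt n$, the function $b$ converges to $\omega-re^{-y^2/4}$ in $C^1$ with respect to $y=\sqrt n\,x$. It has two simple zeros there.
2. On $Y/\sqrt n\le|x|\le\omega/4$, we have $v\ge\omega/2$, and hence $b>0$.
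3. On $|x|\ge\omega/4$, the function $b$ converges to $\omega-\sin x$ in $C^1$. It has two simple zeros, near $\arcsin\omega$ and $\pi-\arcsin\omega$.

Thus (H2) holds, and

$$
U(\phi_2)\to-\int_0^{\arcsin\omega}(\omega-\sin x)\,dx<0.
$$

To obtain both signs, let $v=1/10$ outside $[-a,3a]$. Inside this interval, let it fall linearly to $-1/10$ at $\phi=a$ and rise linearly back. For $a\le0.02$ we have $\phi_2=\arcsin(1/10)$ and $U(\phi_2)=0.35a-0.00500\ldots$. After slight rounding of the corners, (H1) and (H2) hold. The choice $a=0.01$ gives a rhythm for all small $D>0$, while $a=0.02$ leaves the population near rest.

### B. Shape of the collective phase sensitivity function

The standard limiting shapes are $1-\cos\Theta$ at a saddle-node bifurcation on a cycle and a sinusoid at a Hopf bifurcation [5,6]. Equation (9) is of neither form.

If $\ell\ne0$, then $D\zeta/\Omega$ tends to the constant $\ell$ on $(0,2\pi)$, even for nonconstant $Z$. If $Z$ vanishes near $[0,\phi_1]$ and $Z(\phi_2)>0$, then $\ell=c_0=0$ and $c_1>0$. In that case the limit of $\zeta/\Omega$ is a pure logarithm.

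Since Eq. (9) holds for every smooth $Z$, it also determines the kernel $k_0=f_0\,\partial_\phi u_0^*$ of Ref. [4]. For fixed $\Theta\in(0,2\pi)$, in the sense of distributions,

$$
\frac D\Omega\,k_0(\cdot,\Theta)\to\mathbf 1_{[0,\phi_1]}+\frac{\sin\phi_1}{\nu}\,\delta_0,\qquad\text{whereas}\qquad f_0(\cdot,\Theta)\to\delta_0.
$$

The rhythm therefore responds at leading order to forces applied where exponentially few elements are present. The first term of the kernel is the static form of the logarithmic susceptibility of activated escape [15]. The second is a collective effect, caused by the displacement of the resting cluster.

## VI. Concluding remarks

We have shown that excitability and attractive sinusoidal coupling do not imply a positive noise threshold for collective oscillations. Under (H1) and (H2), the threshold vanishes if the trap lies lower than the resting well. The frequency then vanishes faster than any power of $D$, and the rest state remains attracting at $D=0$. The saddle-node and Hopf routes of Ref. [4] thus do not exhaust the onsets of this model class.

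The same example limits the collective phase equation itself. A uniform Floquet gap does not guarantee a range of forcing intensities in which that equation is accurate uniformly in $D$.

Our results concern the limit $N\to\infty$, taken before $D\to0$. We have not treated several traps or the borderline case $U(\phi_2)=0$, and the constant $1/8$ is not optimized. Theorem 2 does not determine $\zeta$ during the firing itself. Such control would be needed to compute the collective phase coupling function between two groups.

## Appendix A: Estimates for one-dimensional diffusions

We prove Lemma 1.

(a) Put $Y_t=\sqrt{2D}\,W_t-\gamma t/2$. For $t'\in[k-1,k]$ and $t\ge t'$,

$$
Y_t-Y_{t'}\le\sqrt{2D}\,\operatorname{osc}_{[k-1,k]}W+\sup_{t''\ge k}\,(Y_{t''}-Y_k).
$$

Each term on the right reaches $\delta/2$ with probability $\mathcal E$. Outside an event of probability $(1+S)\mathcal E$, we therefore have $Y_t-Y_{t'}<\delta$ for all $t'\le t\le S$.

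Consider a time $t$, no later than the first visit to $y_+$, at which $y_t>y_-$. Let $t'$ be the last earlier time with $y_{t'}\le y_-$, or $t'=0$ if there is none. Then $y_t<y_{t'}-\gamma(t-t')/2+\delta$. This proves the bound, and it also shows that $y_+$ is not reached.

(b) Let $\vartheta$ increase smoothly from $0$ to $1$ on $[y_-,y_-+\delta']$. Define $h=0$ below $y_-$, and $h'(y)=\vartheta(y)\exp(-D^{-1}\int_{y_-}^yg)$ above it. Before the visit to $y_+$,

$$
Dh''+\beta h'\le Ce^{C\delta'/D}.
$$

Moreover, $h(y_+)\ge cD\exp(-D^{-1}\int_{y_-}^{y_+}g)$. Itô's formula and optional stopping give the claim when $\delta'$ is small.

(c) Define $h'(y)=-D^{-1}\int_y^{y_+}\exp(D^{-1}\int_y^xg)\,dx$. Then $h'\le0$, so

$$
Dh''+\beta h'\ge Dh''+gh'=1
$$

inside the interval. By Itô's formula, $\mathbb E\min(\tau,S)$ is at most the oscillation of $h$, which has the stated bound. ∎

## Appendix B: The linearized equation

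### 1. Gradient and smoothing estimates

Because $|A|\le1$, all $\phi$-derivatives of $V$ are bounded independently of $D$. Differentiating the stochastic flow gives

$$
\partial_\phi P_{\tau,t}h=\mathbb E[J_{\tau,t}\,h'(x_t)],\qquad J_{\tau,t}=\exp\int_\tau^tV'(x_{t'},t')\,dt'. \tag{B1}
$$

With $a=\min(t-\tau,1)$, the Bismut–Elworthy–Li formula [17] states that, for bounded $h$,

$$
\partial_\phi P_{\tau,t}h=\frac{1}{a\sqrt{2D}}\;\mathbb E\Bigl[h(x_t)\int_\tau^{\tau+a}J_{\tau,t'}\,dW_{t'}\Bigr].
$$

Hence $P_{t-1,t}h$ has Lipschitz constant at most $\mathcal P\|h\|_\infty$. The Cauchy–Schwarz inequality also gives

$$
\langle f(\tau),|\partial_\phi P_{\tau,t}h|\rangle\le\mathcal P\,\min(t-\tau,1)^{-1/2}\,\langle f(t),|h|^2\rangle^{1/2}. \tag{B2}
$$

For a solution of $\partial_tq=L_t^*q$, integration by parts gives

$$
\frac{d}{dt}\|q\|_{H^k}^2\le C_k\|q\|_{H^k}^2-2D\|q'\|_{H^k}^2.
$$

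With Nash's inequality, this implies $\|q(t)\|_2^2\le C(Dt)^{-1/2}\|q(0)\|_1^2$ for $t\le1$. For $t$ of order one, each further derivative costs a factor $CD^{-1/2}$. This proves the bounds on $f$ and on the transition density.

Equations (11) and (B1), with Gronwall's inequality, give $|w|\le C\|u(t)\|_1$ on $[t,t+1]$. The part $\tilde u$ of $u$ generated by the source term obeys

$$
\frac{d}{dt}\|\tilde u\|_2^2\le C\|\tilde u\|_2^2+\frac{|w|^2\|f\|_2^2}{2D}.
$$

Since $\int_t^{t+1}\|f\|_2^2\le\mathcal P$, the remaining bounds in Eq. (12) follow.

### 2. Proof of Lemma 5

Move the initial time to $0$. By Lemma 3, there is $c_*>0$, independent of $\sigma\le1$, with the following property. An element with law $f(\tau)$, $0\le\tau\le s$, starts in $I$ and stays in one of $I_0^3,I_2^3$ up to time $s$, except with probability $e^{-c_*/D}$. We may assume that $e^{-c_*/D}$ also bounds the terms $\mathcal E$ in Lemma 3.

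Choose $\sigma$ so that $\sigma(1+\sup|V'|)\le c_*/2$. The exceptional event then contributes at most $e^{-c_*/(2D)}e^{-s}$ to $\mathbb EJ_{\tau,t}$. By Eq. (13), for $0\le\tau\le t\le s$,

$$
\mathbb E_{f(\tau)}J_{\tau,t}\le K(t-\tau),\qquad K(t)=e^{-(1+\nu/2)t}+2m_0e^{-\lambda t}.
$$

For small $m_0$,

$$
\int_0^\infty K(t)e^{\lambda t/4}\,dt\le\frac1{1+\nu/4}+\frac{8m_0}{3\lambda}<1. \tag{B3}
$$

We first bound the initial term of Eq. (11). Let $|h|\le1$ and $2\le t\le s$. Two elements that start at time $t/2$ in the same $I_j^2$, $j=0,2$, with the same noise approach each other at rate at least $\lambda$, unless one leaves $I_j^3$. Since $P_{t-1,t}h$ is $\mathcal P$-Lipschitz, $P_{t/2,t}h$ has oscillation at most $\mathcal Pe^{-\lambda t/2}$ on each of these two intervals.

Put $q_2=P_{0,s}\vartheta_2$. By Lemma 3, the probabilities of lying in $I_2^2$ and $I_0^2$ at time $t/2$ are $q_2$ and $1-q_2$, up to $\mathcal Pe^{-\lambda t/2}$. This holds uniformly in the starting point. Normalize $\|u(0)\|_1=1$ and put $\beta=|\langle u(0),q_2\rangle|$. Since $u(0)$ has zero mass,

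$$
|\langle u(0),P_{0,t}h\rangle|\le2\beta+\mathcal Pe^{-\lambda t/4}. \tag{B4}
$$

For $t\le2$ this bound is trivial.

Taking $h=e^{i\phi}$ in Eq. (11), we obtain

$$
|w(t)|\le2\beta+\mathcal Pe^{-\lambda t/4}+\int_0^tK(t-\tau)\,|w(\tau)|\,d\tau.
$$

By Eq. (B3), it follows that $|w(t)|\le C\beta+\mathcal Pe^{-\lambda t/4}$.

For general $|h|\le1$, use Eq. (B2) when $t-\tau\le1$. Otherwise apply Eq. (B1) to $P_{t-1,t}h$. This gives

$$
\langle f(\tau),|\partial_\phi P_{\tau,t}h|\rangle\le\mathcal P\min(t-\tau,1)^{-1/2}\,e^{-\lambda(t-\tau)}.
$$

Inserting these bounds into Eq. (11) yields

$$
\|u(t)\|_1\le\mathcal P\beta+\mathcal Pe^{-\lambda t/4}\qquad(0\le t\le s). \tag{B5}
$$

Since $\beta\le1$, this proves the first line of Eq. (14).

For $h=\vartheta_2$, only the exceptional event contributes to Eq. (B1). Thus $\langle u(s),\vartheta_2\rangle=\langle u(0),q_2\rangle+\mathcal E$, and Eq. (B5) gives the second line.

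Finally, let $|h|\le1$ vanish on $I$. Then $P_{0,s}h=\mathcal E$ by Lemma 3, and the integral in Eq. (11) is $\mathcal E$ by Eq. (B2). This proves the third line. ∎

## Appendix C: The test functions

We prove Lemma 6. Let $U_B$ be a primitive of $-B$ on $[-\pi/2,3\pi/2]$, so that $L_Bh=De^{U_B/D}(e^{-U_B/D}h')'$.

(a) Choose smooth cutoffs with values in $[0,1]$ as follows. The function $\vartheta_1$ equals $1$ for $\phi\le\phi_2-\eta$ and $0$ for $\phi\ge\phi_2$. The function $\vartheta_3$ equals $1$ on $[2,4]$ and is supported in $[1.9,4.1]$. Define $\chi(-\pi/2)=0$ and

$$
\chi'(\phi)=\frac\rho D\,\vartheta_1e^{U_B/D}\int_{-\pi/2}^\phi\vartheta_0e^{-U_B/D}\;-\;\frac{\vartheta_3e^{U_B/D}}{\int\vartheta_3e^{U_B/D}}. \tag{C1}
$$

We fix $\rho$ by requiring the first term to have integral $1$. Then $\chi$ is smooth and periodic, and $\chi(\phi_2)=1$. Direct calculation gives

$$
L_B\chi=\rho\,\vartheta_0+\rho\,\vartheta_1'e^{U_B/D}\int\vartheta_0e^{-U_B/D}-\frac{D\,\vartheta_3'e^{U_B/D}}{\int\vartheta_3e^{U_B/D}}. \tag{C2}
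$$

On the support of $\vartheta_1'$,

$$
U_B-U_B(a_0)=U(\phi_2)+O(\eta+r_0+|\epsilon|)<0.
$$

The second term of Eq. (C2) is therefore $\rho\,\mathcal E$. On the support of $\vartheta_3'$ we have $U(\phi_3)-U>0.34$, so the third term is $O(e^{-1/(4D)})$. This is also $\rho\,\mathcal E$, because $\rho\ge e^{-1/(20D)}$ by part (c).

By Laplace's method, the two terms of Eq. (C1) are bounded by $\mathcal Pe^{[U_B-U_B(a_1)]/D}$ and $\mathcal Pe^{[U_B-U_B(a_3)]/D}$ on their supports. They are thus $\mathcal P$ everywhere and $\mathcal E$ on $I_0^4\cup I_2^4$.

All the integrands are nonnegative. Hence applying $\partial_g$ to $\rho$, or to any term of Eqs. (C1) and (C2), multiplies its bound by at most $C\|g\|_\infty/D$. For every $B$ we have $\chi(-4\eta)=0$ and $\chi(\phi_2)=1$. Integrating from these two points gives the remaining bounds in (a).

(b) Let $z_j$ be the mean of $e^{i\phi}$ under the probability density proportional to $e^{-U_B/D}$ on $I_j^4$. On that interval define $\psi_j(\phi_j)=0$ and

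$$
\psi_j'(\phi)=\frac1D\int_{\phi_j-4\eta}^\phi(e^{iy}-z_j)\,e^{[U_B(\phi)-U_B(y)]/D}\,dy.
$$

Then $L_B\psi_j=e^{i\phi}-z_j$. By the choice of $z_j$, the integral may equally start at the other endpoint. Choose the endpoint on the same side of $a_j$ as $\phi$, so that the exponential is at most $1$. It follows that $\psi_j'$ and $\partial_g\psi_j'$ are $\mathcal P$, and the differential equation bounds the second derivatives. We take $\psi=\vartheta_0\psi_0+\vartheta_2\psi_2$.

(c) The quantities $\rho$ and $z_j$ are given by Laplace integrals, each with a single nondegenerate interior extremum. For $1/\rho$, this is the maximum of $U_B(\phi)-U_B(y)$ at $(\phi,y)=(a_1,a_0)$.

The Morse lemma with parameters turns each integral into a Gaussian integral with smooth amplitude, up to terms that are relatively exponentially small with all their derivatives. After the leading exponential and power are removed, such an integral is a smooth even function of $\sqrt D$, and hence a smooth function of $D\ge0$. The first terms of the expansions are those in Eq. (16), the first line being Kramers' formula. The bounds on $\rho$ follow from $0<\Delta<1/30$. ∎

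## References

[1] S. Shinomoto and Y. Kuramoto, Prog. Theor. Phys. **75**, 1105 (1986).

[2] C. Kurrer and K. Schulten, Phys. Rev. E **51**, 6213 (1995).

[3] M. A. Zaks, A. B. Neiman, S. Feistel, and L. Schimansky-Geier, Phys. Rev. E **68**, 066206 (2003).

[4] Y. Kawamura, H. Nakao, and Y. Kuramoto, *Collective phase description of globally coupled excitable elements*, Phys. Rev. E **84**, 046211 (2011); arXiv:1110.0914.

[5] B. Ermentrout, Neural Comput. **8**, 979 (1996).

[6] E. Brown, J. Moehlis, and P. Holmes, Neural Comput. **16**, 673 (2004).

[7] J. D. Touboul, C. Piette, L. Venance, and G. B. Ermentrout, Phys. Rev. X **10**, 011073 (2020); arXiv:1905.01342.

[8] M. Scheutzow, Stochastic Process. Appl. **20**, 323 (1985).

[9] G. Giacomin, K. Pakdaman, X. Pellegrin, and C. Poquet, SIAM J. Math. Anal. **44**, 4165 (2012); arXiv:1106.0758.

[10] E. Luçon and C. Poquet, Commun. Math. Phys. **373**, 907 (2020); arXiv:1802.06410.

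[11] E. Luçon and C. Poquet, *Existence, stability and regularity of periodic solutions for nonlinear Fokker–Planck equations*, arXiv:2107.02468.

[12] C. B. Muratov, E. Vanden-Eijnden, and W. E, Physica D **210**, 227 (2005).

[13] M. Herrmann, B. Niethammer, and J. J. L. Velázquez, Arch. Ration. Mech. Anal. **214**, 803 (2014).

[14] J. S. Muldowney, Rocky Mountain J. Math. **20**, 857 (1990).

[15] V. N. Smelyanskiy, M. I. Dykman, H. Rabitz, and B. E. Vugmeister, Phys. Rev. Lett. **79**, 3113 (1997).

[16] D. Henry, *Geometric Theory of Semilinear Parabolic Equations*, Lecture Notes in Mathematics 840 (Springer, Berlin, 1981), Ch. 3.

[17] K. D. Elworthy and X.-M. Li, J. Funct. Anal. **125**, 252 (1994).
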